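# Minimal multi-rotor designs for static hovering with an arbitrary center of mass, based on zero-moment lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many fixed, unidirectional propellers a rigid multi-rotor needs in order to hover wherever its center of mass is. The hovering attitude is left free and the standard thrust and drag model is used. If thrust has no upper limit, four propellers can be arranged to do so exactly when they have the same handedness, and any five can. We characterize all such quadrotors and show that their zero-moment lines fill space as an affine image of the Hopf fibration. A thrust bound that is uniform in the center of mass takes exactly six propellers, and with long enough arms the total thrust can be kept below any prescribed multiple of the weight larger than $\sqrt5$. Following every quasi-static motion of the center of mass with bounded, continuous thrusts takes exactly seven. No platform has bounded hovering thrusts that are a continuous function of the center of mass. All the minimal designs are given explicitly.

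## 1 Introduction

Multi-rotors are now used to grasp objects and to carry tools, and each load moves the center of mass (CoM) of the vehicle. The displacement is commonly treated as a parameter to estimate or as a disturbance to reject [1,2]. Both approaches presuppose that the loaded vehicle still has an equilibrium. For a standard quadrotor this fails as soon as the CoM projects outside the polygon of the propellers.

For a given CoM the matter is well understood. Michieletto, Ryll and Franchi [3] showed that static hovering rests on a *zero-moment direction*, along which the propellers can push without turning the body. Michieletto, Cenedese, Zaccarian and Franchi [4] built a hierarchical controller around this direction, under a force–moment decoupling assumption and with no sign constraint on the inputs. Orelli, Mizzoni and Franchi [5] have since proved local exponential stability of a geometric controller without decoupling. The closest study of the role of the CoM is that of Mochida et al. [6], who relate hoverability to its location when the propellers point upward. Tilted quadrotors with propellers of a single handedness appear in [7,8].

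The problem posed in [4] lets the zero-moment direction point anywhere in the body and accepts whatever attitude results. This suggests a design question. If the zero-moment direction may change with the load, can one airframe have such a direction for *every* position of the CoM?

An omnidirectional platform, which can generate all forces and moments, certainly does. Tognon and Franchi [9] proved that such a platform takes seven unidirectional propellers, in analogy with the seven contacts of form closure [10]; see also the taxonomy in [11]. To our knowledge no smaller solution was known, and the question itself has not been posed.

Our contribution is the exact number of propellers for four versions of the question, for every prescribed list of propeller drag coefficients.

| Hovering for every CoM, with thrusts that are | Minimum number of propellers |
|---|---|
| positive | 4 if all have the same handedness, otherwise 5 |
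| also uniformly bounded | 6 |
| also continuous along any given path of the CoM | 7 |
| also a continuous function of the CoM | impossible |

We also classify the four-propeller solutions through the inverse of a $4\times4$ matrix. None of them is decoupled in the sense of [4]. The tools are classical: repelling screws [12], linear line congruences [13,14] and Brouwer's theorem.

Section 2 recalls the needed facts and Section 3 gives the model. Section 4 contains the results. Two of the designs are evaluated in Section 5, and Section 6 concludes.

## 2 Preliminaries and Notation

Vector inequalities are componentwise. We write $e_i$ for the canonical unit vectors, $[c]_\times$ for the cross-product matrix, and $x_\perp$ for the part of $x\in\mathbb R^3$ orthogonal to $e_3$. Throughout, $a_1,a_2,a_3$ are unit vectors orthogonal to $e_3$ and $120^\circ$ apart, and $b_i:=e_3\times a_i$.

A *wrench* $w=(f,\tau)\in\mathbb R^6$ consists of a force and a moment about the origin. A *twist* $t=(v,\omega)\in\mathbb R^6$ represents the rigid velocity field
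$$V_t(c):=v+\omega\times c .$$
The Klein form
$$Q(t):=t^\top\Pi t=2v^\top\omega,\qquad \Pi:=\begin{bmatrix}0&I_3\\ I_3&0\end{bmatrix},$$
has three positive and three negative eigenvalues. It is invariant under rigid motions and changes sign under reflections. A nonzero twist is a *translation* if $\omega=0$, and a *rotation* if $V_t$ vanishes at some point. The nonzero twists with $Q(t)=0$ are exactly the translations and the rotations.

We use three standard facts.

**Fact 1** [15]. For $B\in\mathbb R^{k\times n}$ the following are equivalent: the columns of $B$ positively span $\mathbb R^k$; $\operatorname{rk}B=k$ and $Bu=0$ for some $u>0$; $B^\top y\ge0$ only for $y=0$.

**Fact 2.** Let $q$ be a quadratic form on $\mathbb R^4$ with three positive eigenvalues and one negative eigenvalue. If $x,y$ are linearly independent and $q(x),q(y)\le0$, then $q(x,y)^2>q(x)q(y)$. If $q(x)<0$, $y\neq0$ and $q(x,y)=0$, then $q(y)>0$.

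**Fact 3.** Let $V$ be a continuous, nowhere zero vector field on the ball $\|c\|\le r$. Then there are points $c_+,c_-$ of norm $r$ such that $V(c_\pm)$ is a positive multiple of $\pm c_\pm$.

The points of Fact 3 are Brouwer fixed points of the maps $c\mapsto\pm rV(c)/\|V(c)\|$.

## 3 Multi-Rotor Model with a Displaced Center of Mass

We adopt the model of [4], but attach the body frame to a fixed point of the airframe. The CoM of the loaded vehicle has body coordinates $c\in\mathbb R^3$, and its mass and inertia are $m$ and $J$.

Propeller $i=1,\dots,n$ is located at $p_i$ and pushes along the unit vector $z_i$. Its thrust $u_i\ge0$ is measured in units of the weight $mg$. Its *drag ratio* $\kappa_i$ is the signed ratio of drag moment to thrust, denoted $c_{\tau_i}/c_{f_i}$ in [4]. The sign of $\kappa_i$ is the *handedness* of the propeller (CW or CCW type), and does not depend on how the propeller is mounted. We allow $\kappa_i=0$.

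The wrench of propeller $i$ at unit thrust and the wrench matrix are
$$w_i=(z_i,\ p_i\times z_i+\kappa_iz_i),\qquad A=[\,w_1\cdots w_n\,]=\begin{bmatrix}F\\M\end{bmatrix}.$$
The moment matrix about the CoM is $M(c):=M-[c]_\times F$. With $p$ the world position of the CoM, $R$ the attitude and $\Omega$ the body angular velocity, the dynamics is
$$\ddot p=-ge_3+gRFu,\qquad \dot R=R[\Omega]_\times,\qquad J\dot\Omega=-\Omega\times J\Omega+mg\,M(c)u. \tag{1}$$

An input $u\in\mathbb R^n$ is *balancing* at $c$ if
$$M(c)u=0,\qquad \|Fu\|=1 .$$
It keeps the vehicle at rest in any attitude with $RFu=e_3$. The vector $d=Fu$ is a zero-moment direction, and we call $c+\mathbb Rd$ its *zero-moment line*. The same input is balancing at all points of this line.

A *trim* is a balancing input with $u>0$. Its *total thrust* is $\|u\|_1$. As in [3], the platform is *hoverable at $c$* if it has a trim at $c$ and $\operatorname{rk}M(c)=3$. The control meaning of this notion is essentially known [3,5,6], and we include a short proof.

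**Proposition 1.** *The platform is hoverable at $c$ if and only if some equilibrium of (1) is locally exponentially stabilized by a $C^1$ state feedback with nonnegative values.*

*Proof.* Let $\bar u$ be a trim and $d=F\bar u$. In the equilibrium body axes, the linearization of (1) is
$$\ddot x=g\,\theta\times d+gF\,\delta u,\qquad J\ddot\theta=mg\,M(c)\,\delta u .$$
Set $\delta u=(mg)^{-1}M(c)^\dagger J\alpha+\bar u\varphi/g$ and $y=x-m^{-1}FM(c)^\dagger J\theta$. Then $\ddot\theta=\alpha$ and $\ddot y=g\,\theta\times d+d\varphi$. These are four chains of integrators, so a linear feedback is stabilizing. It keeps $u>0$ near the equilibrium.

Conversely, let $u^*\ge0$ be the equilibrium input, which is balancing. A feedback component with $u_i^*=0$ is at a minimum, so its differential vanishes. If all the columns of $M(c)$ with $u_i^*>0$ were orthogonal to some $y\ne0$, then $y^\top J\Omega$ would be conserved by the linearized closed loop, contradicting exponential stability. By Fact 1 these columns positively span $\mathbb R^3$, and hence so do all the columns. Thus $M(c)u^+=0$ for some $u^+>0$. Normalizing $u^*+\lambda u^+$ with small $\lambda>0$ gives a trim. ◇

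## 4 Zero-moment Lines Through Every Point

We call a platform *universal* if it is hoverable at every $c\in\mathbb R^3$.

**Problem 1.** *Given drag ratios $\kappa_1,\dots,\kappa_n$, decide whether the $p_i$ and $z_i$ can be chosen to meet each of the following increasingly strong requirements.*

- **R1.** *The platform is universal.*
- **R2.** *R1 holds, and there is $\Lambda$ such that every $c$ has a trim with total thrust at most $\Lambda$.*
- **R3.** *R1 holds, and there is $\Lambda$ such that every continuous path $c:[0,1]\to\mathbb R^3$ admits a continuous path of trims with total thrust at most $\Lambda$.*
- **R4.** *R1 holds, and there is a bounded continuous map assigning a trim to every $c$.*

Requirement R2 concerns a load that is fixed during each flight. Requirement R3 is the quasi-static condition for a load that shifts in flight, and R4 asks for a single feedforward map.

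Section 4.1 reduces R1 to a condition on a cone of twists, and Section 4.2 finds its smallest solutions. Section 4.3 derives the obstructions to R2–R4. Section 4.4 matches them and solves Problem 1.

### 4.1 Main Condition and Induced Handedness

Consider the cone of twists along which no propeller does negative work, and the largest subspace it contains:
$$\mathcal C:=\{t: A^\top t\ge0\},\qquad \mathcal N:=\ker A^\top .$$
For every twist $t=(v,\omega)$, every $u$ and every $c$,
$$t^\top Au=V_t(c)^\top Fu+\omega^\top M(c)u. \tag{2}$$

**Lemma 1.** *The platform is hoverable at $c$ if and only if $\operatorname{rk}A\ge4$ and $V_t(c)\ne0$ for all nonzero $t\in\mathcal C$. Hence it is universal if and only if $\operatorname{rk}A\ge4$ and $\mathcal C$ contains no rotation.*

*Proof.* The twists with $V_t(c)=0$ are $t=(c\times\omega,\omega)$, and for them (2) gives $A^\top t=M(c)^\top\omega$. By Fact 1, the condition on $\mathcal C$ says that $M(c)$ has rank three and a positive kernel vector. The positive vectors are then a nonempty open subset of $\ker M(c)$. One of them has $Fu\ne0$ if and only if $F$ does not vanish on $\ker M(c)$. This means that stacking $F$ on $M(c)$ gives rank at least four, and the stacked matrix has the rank of $A$. ◇

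A universal platform is *strictly universal* if $\mathcal C$ contains no translation either, that is, if the $z_i$ positively span $\mathbb R^3$. A platform is *omnidirectional* if $\mathcal C=\{0\}$, that is, if the $w_i$ positively span $\mathbb R^6$.

**Lemma 2.** *Strict universality and omnidirectionality are preserved by adding propellers and by small perturbations of $A$. If a drag-free layout $(p_i,z_i)$ has one of these properties, then for any given drag ratios the layout $(Dp_i,z_i)$ has it for all large $D$.*

*Proof.* Adding propellers can only shrink $\mathcal C$ and raise the rank. Small perturbations do not lower the rank. If $A_k\to A$ and $t_k$ are unit twists with $A_k^\top t_k\ge0$, then any limit point $t$ lies in $\mathcal C$, and $Q(t)=0$ if all $Q(t_k)=0$. Hence both properties are open.

Let $M_0$ be the drag-free moment matrix. The enlarged layout has wrench matrix
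$$\begin{bmatrix}I_3&0\\0&DI_3\end{bmatrix}A_D,\qquad A_D:=\begin{bmatrix}F\\ M_0+D^{-1}F\operatorname{diag}(\kappa_i)\end{bmatrix}. \tag{3}$$
The matrix $A_D$ tends to the drag-free one. The first factor changes the cone by $(v,\omega)\mapsto(v,\omega/D)$, which preserves rotations and translations. ◇

Define the symmetric matrix $G:=A^\top\Pi A$. Its entries are
$$G_{ij}=(\kappa_i+\kappa_j)\,z_i^\top z_j+(p_i-p_j)^\top(z_i\times z_j).$$
Whenever $G$ is invertible, $\mathbb R^6$ is the $Q$-orthogonal direct sum of $\mathcal N$ and $\operatorname{Im}(\Pi A)$. The twists $t_i:=\Pi AG^{-1}e_i$ form a basis of the second summand, with $A^\top t_i=e_i$ and $t_i^\top\Pi t_j=(G^{-1})_{ij}$. Every twist then satisfies
$$t=t_0+\sum_iy_it_i,\qquad Q(t)=Q(t_0)+y^\top G^{-1}y, \tag{4}$$
where $y=A^\top t$ and $t_0\in\mathcal N$.

**Lemma 3.** *Let the platform be universal, with linearly independent $w_i$. Then there is $s\in\{-1,1\}$ such that $sQ\le0$ on $\mathcal C$ and $sQ$ is negative definite on $\mathcal N$. The matrix $sG$ has three positive and $n-3$ negative eigenvalues.*

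*Proof.* Since $A^\top$ is onto, $\mathcal C$ has nonempty interior. Removing from this interior the subspace $\{\omega=0\}$, of codimension three, leaves a connected set that is dense in $\mathcal C$. By Lemma 1, $Q$ has no zero there. This defines $s$ and gives $sQ\le0$ on $\mathcal C$.

Let $(v_0,0)\in\mathcal N$. For all $t=(v,\omega)\in\mathcal C$ and $\lambda\in\mathbb R$,
$$sQ\big(t+\lambda(v_0,0)\big)=sQ(t)+2s\lambda\, v_0^\top\omega\le0 .$$
Thus $v_0^\top\omega=0$ on $\mathcal C$, and so $v_0=0$. Hence $\mathcal N$ contains neither translations nor rotations, and $sQ$ is negative definite on it. Finally, $\dim\mathcal N=6-n$, and $G$ is the Gram matrix of $Q$ on the orthogonal complement $\operatorname{Im}(\Pi A)$. The eigenvalue count follows. ◇

**Remark 1.** Reflections reverse the sign of $Q$. A platform as in Lemma 3 is therefore never mirror symmetric, even when the reflection exchanges CW and CCW propellers.

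### 4.2 Four and Five Propellers

**Theorem 1.** *A quadrotor is universal if and only if $G$ is invertible and, for some $s\in\{-1,1\}$:*

- *a) $sG$ has exactly one negative eigenvalue;*
- *b) no entry of $sG^{-1}$ is positive;*
- *c) $(G^{-1})_{ii}=0$ only if the three vectors $z_j$, $j\ne i$, are linearly dependent.*

*In this case $s\kappa_i>0$ for all $i$, and the trim at each $c$ is unique. In a suitable body frame, the zero-moment direction is parallel to*
$$\big(c_1c_3+h_2c_2,\ \ c_2c_3-h_1c_1,\ \ h_1h_2+c_3^2\big), \tag{5}$$
*where $h_1,h_2$ are constants of sign $s$. The zero-moment lines partition $\mathbb R^3$ and are pairwise skew.*

*Proof. Necessity.* Lemma 3 gives a), so Fact 2 applies to $sQ$ on $\operatorname{Im}(\Pi A)$. The $t_i$ belong to $\mathcal C$, hence $sQ(t_i)\le0$. For $i\neq j$, Fact 2 gives $|t_i^\top\Pi t_j|>\sqrt{Q(t_i)Q(t_j)}$. If $s\,t_i^\top\Pi t_j$ were positive, $sQ$ would be positive at some positive combination of $t_i$ and $t_j$, contradicting Lemma 3. This proves b). If $Q(t_i)=0$, then $t_i$ is a translation $(v,0)$ by Lemma 1. From $A^\top t_i=e_i$ we get $v^\top z_j=0$ for $j\ne i$, which proves c).

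*Sufficiency.* Invertibility of $G$ gives $\operatorname{rk}A=4$. By a), $sQ$ is negative definite on $\mathcal N$. By b) and Fact 2, the off-diagonal entries of $sG^{-1}$ are negative. Hence, by (4), a nonzero $t\in\mathcal C$ with $Q(t)=0$ is a multiple of some $t_i$ with $Q(t_i)=0$.

For such an $i$, c) gives $v\ne0$ orthogonal to all $z_j$ with $j\ne i$. Then $(v,0)=t_0+y_it_i$ by (4), and $0=Q(v,0)=Q(t_0)$ forces $t_0=0$. So $t_i$ is a translation, and Lemma 1 applies.

*Handedness.* The vector $\Pi w_i$ is $Q$-orthogonal to $\sum_{j\ne i}t_j$, at which $sQ$ is negative. Fact 2 gives $2s\kappa_i=sQ(\Pi w_i)>0$.

*Zero-moment lines.* The trim is unique because $\ker M(c)$ is a line. Since $\mathcal N$ contains no translation, $\|\omega\|^2$ is positive definite on it. Diagonalizing $Q$ with respect to this form and choosing the body axes accordingly, we obtain a basis $(v_1,e_1),(v_2,e_2)$ of $\mathcal N$ with
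$$v_1=(-h_1,\gamma,\delta_1),\qquad v_2=(-\gamma,-h_2,\delta_2),\qquad sh_1,\,sh_2>0 .$$
Moving the origin to $(\delta_2,-\delta_1,\gamma)$ turns $v_k$ into $-h_ke_k$. By (2), the zero-moment direction is orthogonal to the two velocities
$$(-h_1,-c_3,c_2)\quad\text{and}\quad(c_3,-h_2,-c_1),$$
whose cross product is (5).

All points of a zero-moment line share the same trim, so these lines partition space. Each meets the plane $c_3=0$, where its direction is $(c_2/h_1,-c_1/h_2,1)$. Hence no two of them are parallel. ◇

**Remark 2.** The lines (5) form an elliptic linear congruence [13,14]. For $h_1=h_2$ they are the central projection of the Hopf fibration of the three-sphere [16], and in general they are an affine image of it. Conditions a) and b), with strict inequalities, are those that describe the Gram matrix of the face normals of a compact hyperbolic tetrahedron; compare [17].

Universal quadrotors do exist. Take three propellers on arms $120^\circ$ apart, tilted against their own drag, and a fourth one pointing down:
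$$p_i=\ell_ia_i,\quad z_i=\cos\beta_i\,e_3-\sin\beta_i\,b_i\quad(i=1,2,3),\qquad p_4=0,\quad z_4=-e_3. \tag{6}$$

**Lemma 4.** *Let $0<\kappa_4\le\kappa_1,\kappa_2,\kappa_3$. Choose $\delta\in(0,\kappa_4)$ and $h>\max_i\kappa_i$, and define $\beta_i\in(0,\pi/2)$ and $\ell_i$ by*
$$\tan^2\beta_i=\frac{\kappa_i-\delta}{h-\kappa_i},\qquad \ell_i=(h-\kappa_i)\tan\beta_i .$$
*Then the quadrotor (6) is strictly universal. For identical propellers with drag ratio $\kappa>0$, this covers every common arm length $\ell>0$ and every common tilt with $0<\tan\beta<\kappa/\ell$.*

The proof is in the Appendix. For identical propellers, the condition says that the tilt falls short of cancelling the drag moment. Negative drag ratios are handled by the mirror image of (6).

With one more propeller, drag is no longer needed.

**Lemma 5.** *There is a strictly universal drag-free platform with five propellers.*

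*Proof.* The force $(x,y,1)$ applied at the point $(-y,x,0)$ has wrench
$$W(x,y)=(x,\,y,\,1,\ x,\,y,\,-x^2-y^2).$$
Take five propellers whose wrenches are positive multiples of
$$W(1,0),\quad W(0,1),\quad W(0,-1),\quad -W(0,0),\quad -W(2,0).$$
They span the four-dimensional space $\{\tau_\perp=f_\perp\}$, and their combination with weights $2,1,1,3,1$ is zero. Therefore $\mathcal C=\mathcal N=\{(-\omega,\omega):\omega_3=0\}$, on which $Q$ is negative definite. ◇

### 4.3 Moment Barrier

A distant CoM need not be expensive, because the vehicle can turn until the load is almost straight below or above the airframe. We now show when this strategy must fail.

Call a balancing input at $c$ *tangential* if $c^\top Fu=0$. The load is then held out horizontally from the body origin. Since $Mu=c\times Fu$, a tangential input satisfies
$$\|Mu\|=\|c\|,\qquad \|u\|_1\ge\|c\|/L,\qquad L:=\max_i\|Me_i\|. \tag{7}$$

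**Lemma 6.** *Let $r>0$, let $\mathcal B$ be the ball $\|c\|\le r$, and let $\mathcal S$ be its boundary.*

- *a) Suppose that $\operatorname{rk}M(c)=3$ on $\mathcal B$ and $\operatorname{rk}A\le5$. Then at some point of $\mathcal S$ every balancing input is tangential.*
- *b) Suppose that the platform is hoverable on $\mathcal B$ and is not omnidirectional. Then there is a path in $\mathcal S$ along which every continuous choice of trims is tangential somewhere.*
- *c) For any platform, every continuous choice of balancing inputs on $\mathcal B$ is tangential at some point of $\mathcal S$.*

*Proof.* a) Take a nonzero $t=(v,\omega)\in\mathcal N$. If $V_t(c)=0$ with $c\in\mathcal B$, then $\omega\neq0$ and (2) gives $M(c)^\top\omega=0$, which is excluded. Fact 3 therefore applies to $V_t$. For a balancing input at $c_+$, (2) reads $0=V_t(c_+)^\top Fu$, so the input is tangential.

b) Take a nonzero $t\in\mathcal C$. By Lemma 1, Fact 3 applies to $V_t$. By (2), every trim satisfies $V_t(c)^\top Fu\ge0$. Hence $c^\top Fu\ge0$ for all trims at $c_+$, and $c^\top Fu\le0$ for all trims at $c_-$. Along any path in $\mathcal S$ joining these points, $c^\top Fu$ must vanish.

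c) Apply Fact 3 to the field $Fu(c)$. The function $c^\top Fu(c)$ takes both signs on the connected set $\mathcal S$. ◇

The lemma holds at every radius, so it also constrains designs meant for a bounded range of loads. Parts a) and c) do not use the sign of $u$, and thus apply to reversible propellers too.

### 4.4 Bounded Thrust and Propeller Count

**Proposition 2.** *R2 implies $\operatorname{rk}A=6$. Conversely, every strictly universal platform with $\operatorname{rk}A=6$ satisfies R2.*

*Proof.* The first claim follows from Lemma 6a and (7) as $r\to\infty$.

For the converse, suppose that the infimum of the total thrust over the trims at $c_k$ tends to infinity. Along a subsequence, the subspaces $\mathcal L_k=\{(f,c_k\times f):f\in\mathbb R^3\}$ converge to a three-dimensional subspace $\mathcal L$. The form $Q$ vanishes on each $\mathcal L_k^\perp=\{(c_k\times\omega,\omega)\}$, and hence on $\mathcal L^\perp$.

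The set $\mathcal K=\{Au:u>0\}$ is an open convex cone. If it missed $\mathcal L$, separation would give a nonzero twist in $\mathcal C\cap\mathcal L^\perp$, contradicting strict universality. So $\mathcal K\cap\mathcal L$ is nonempty and open in $\mathcal L$.

Each $\mathcal L_k$ contains a unit vector of the form $(f,0)$, and so does $\mathcal L$. We can therefore choose $w=Au\in\mathcal L$ with $u>0$ and $Fu\ne0$. Let $w^{(k)}\in\mathcal L_k$ tend to $w$. The inputs $u+A^\dagger(w^{(k)}-w)$ tend to $u$. For large $k$ their normalizations are trims at $c_k$ with bounded total thrust, a contradiction. ◇

In particular, any two propellers that raise the rank of the quadrotor of Lemma 4 to six produce a platform satisfying R2. The next design comes with an explicit bound. It has three nearly vertical propellers on long arms and three nearly horizontal ones on short arms:
$$p_i=4\ell a_i,\quad z_i=\frac{e_3-\varepsilon b_i}{\sqrt{1+\varepsilon^2}},\qquad p_{i+3}=\ell a_i,\quad z_{i+3}=\frac{b_i-\varepsilon e_3}{\sqrt{1+\varepsilon^2}},\qquad i=1,2,3. \tag{8}$$

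**Lemma 7.** *Let $\ell>0$ and $0<\varepsilon<1/2$, and let the propellers (8) have a common drag ratio $\kappa\in[0,3\varepsilon\ell]$. Then $A$ is invertible, and there is a compact set of positive inputs that contains a trim for every $c$. On this set the total thrust is at most*
$$\Lambda(\varepsilon):=\frac{\sqrt{1+\varepsilon^2}\,\sqrt{(1+4\varepsilon)^2+4(1+\varepsilon)^2}}{1-4\varepsilon^2}.$$
*Moreover, $(e_3,0)=Au$ for some $u>0$.*

The proof is in the Appendix. Note that $\Lambda(\varepsilon)\to\sqrt5$ as $\varepsilon\to0$.

**Proposition 3.** *A platform satisfies R3 if and only if it is omnidirectional.*

*Proof.* Necessity follows from Lemma 6b and (7) as $r\to\infty$.

An omnidirectional platform has $\operatorname{rk}A=6$ and is universal by Lemma 1. Given a path, divide $[0,1]$ into finitely many closed intervals whose images have diameter less than one. On the intervals where $\|c\|$ takes a value of at least $2$, set $f=c/\|c\|$. On the others $\|c\|<2$, and we extend $f$ in any continuous way with unit norm. Then $\|c\times f\|\le2$ along the whole path.

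By Fact 1 there is $u^0>0$ with $Au^0=0$. The input $A^\dagger(f,c\times f)+\lambda u^0$ is a trim once $\lambda$ exceeds a constant independent of the path. ◇

These results combine into the solution of Problem 1.

**Theorem 2.** *Let $\kappa_1,\dots,\kappa_n\in\mathbb R$ be given, and let the propeller positions and directions be unrestricted.*

- *a) R1 can be met if and only if $n\ge5$, or $n=4$ and the $\kappa_i$ are all positive or all negative.*
- *b) R2 can be met if and only if $n\ge6$. In that case it can be met with any prescribed $\Lambda>\sqrt5$.*
- *c) R3 can be met if and only if $n\ge7$.*
- *d) R4 cannot be met.*

*Proof.* a) Lemma 1 excludes $n\le3$. Theorem 1 and Lemma 4 settle $n=4$. Lemmas 5 and 2 settle $n\ge5$.

b) Necessity follows from Proposition 2. For sufficiency choose $\varepsilon$ with $\Lambda(\varepsilon)<\Lambda$. Let $A_0$ be the wrench matrix of the drag-free layout (8), and let $\mathcal U$ be the compact set of Lemma 7. Give this layout the first six drag ratios and enlarge it as in (3).

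If $u\in\mathcal U$ is a trim at $c$, then $A_D^{-1}A_0u$ is balancing at $Dc$ for the enlarged platform. As $D\to\infty$, this input tends to $u$ uniformly on $\mathcal U$. For large $D$ it is therefore positive with total thrust below $\Lambda$, both with a uniform margin. Any further propellers are given a small constant thrust, whose wrench is cancelled by the first six within that margin.

c) By Proposition 3, R3 is equivalent to omnidirectionality, which needs $n\ge7$ by Fact 1. Add the propeller $p_7=0$, $z_7=-e_3$ to the drag-free layout (8). By Lemma 7 the resulting matrix has rank six and a positive kernel vector, so the platform is omnidirectional. Lemma 2 supplies the given drag ratios and any further propellers.

d) This follows from Lemma 6c and (7) as $r\to\infty$. ◇

The number seven for omnidirectionality is due to [9]. The new part of c) is that R3, which leaves the attitude free, already forces omnidirectionality.

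### 4.5 Extension

We draw two consequences for control. The controller of [4] assumes $\operatorname{rk}(M\bar F)=3$, where $\operatorname{Im}\bar F=\ker F$. Since $M(c)\bar F=M\bar F$, this assumption does not depend on the CoM. It holds for every platform satisfying R2, because these have rank six. For R1 it costs one propeller.

**Proposition 4.** *No universal quadrotor satisfies $\operatorname{rk}(M\bar F)=3$. For every $\kappa\ne0$, some universal platform with drag ratios $\kappa,\kappa,\kappa,-\kappa,-\kappa$ does.*

*Proof.* For $n=4$ the assumption gives $\operatorname{rk}F=1$. Then $\mathcal N$ contains translations, contradicting Lemma 3.

For $n=5$, place the propellers in the plane orthogonal to $e_3$. Three push along $e_3$, at $(1,0),(-1,0),(0,1)$, with drag ratios $\kappa,\kappa,-\kappa$. Two push along $-e_3$, at $(0,-1),(0,2)$, with drag ratios $\kappa,-\kappa$. Their wrenches span $\{f_\perp=0\}$, so the assumption holds. Their combination with weights $1,1,2,2,2$ is zero, so $\mathcal C=\{(v,0):v_3=0\}$. This cone contains no rotation. ◇

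The barrier of Lemma 6c also limits smooth feedback, even when the CoM is known.

**Proposition 5.** *Fix $m$, $J$ and $r>0$. Consider a time-invariant, possibly dynamic, feedback for (1) that is $C^1$ in the state and in $c$. Suppose that, from one fixed initial state, the closed loop converges to an exponentially stable equilibrium for every $\|c\|\le r$. Then for some $c$ of norm $r$ the equilibrium input has $\|u\|_1\ge r/L$.*

*Proof.* Let $x^*(c)$ be the limit state and fix $c_0$. The Jacobian at $x^*(c_0)$ is Hurwitz. By the implicit function theorem, this equilibrium continues to an equilibrium $\hat x(c)$, continuous in $c$ near $c_0$. A common quadratic Lyapunov function shows that a fixed neighborhood of $x^*(c_0)$ is attracted to $\hat x(c)$ for all $c$ close to $c_0$.

The solution for $c_0$ enters this neighborhood in finite time, and so do the solutions for nearby $c$. Hence $x^*=\hat x$ near $c_0$. The equilibrium input is thus a continuous choice of balancing inputs, and Lemma 6c and (7) apply. ◇

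## 5 Numerical Examples

We evaluate the closed-form trims of the two main designs for identical propellers with $\kappa=0.016$ m.

Consider first the quadrotor (6), for which $h=\kappa+\ell\cot\beta$. Every zero-moment line meets the plane $c_3=0$, so it suffices to take $c$ in that plane. Set
$$S=\frac{\kappa+\|c\|^2/h}{\ell\tan\beta},\qquad \nu=\sqrt{1+\|c\|^2/h^2}.$$
Substitution in (A.1) shows that the trim is
$$u_i=\frac{1}{3\nu\cos\beta}\Big(S+\frac{2a_i^\top c}{h\tan\beta}\Big)\quad(i=1,2,3),\qquad u_4=\frac{S-1}{\nu}.$$
For $\ell=0.25$ m and $\tan\beta=0.06$, a tilt of about $3.4^\circ$, this gives the following values.

| CoM offset (m) | Hovering tilt | Central thrust $u_4$ | Total thrust |
|---|---|---|---|
| 0 | 0° | 0.07 | 1.14 |
| 0.125 | 1.7° | 0.32 | 1.63 |
| 0.25 | 3.4° | 1.06 | 3.12 |
| 0.5 | 6.8° | 4.02 | 9.05 |

Universality costs little for a centered load. The thrust grows quickly once the CoM leaves the airframe, and by Lemma 6a it cannot stay bounded.

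Consider next the hexarotor (8) with $\ell=0.11$ m and $\varepsilon=0.05$, so that $\kappa\le3\varepsilon\ell$. For the trims built in the Appendix, the total thrust is approximately
$$1.06\cos\theta+2.12\sin\theta,$$
where $\theta\in[0,\pi/2]$ is the hovering tilt. The vehicle hovers level, with total thrust $1.06$, whenever the CoM is within $0.22$ m of its axis. For every other CoM the total thrust stays below $2.38$ times the loaded weight. Outside that cylinder the selected trim jumps across the plane $c_3=0$. By Theorem 2d, no bounded selection is free of jumps.

## 6 Conclusions

We determined how many fixed, unidirectional propellers allow a rigid multi-rotor to hover with an arbitrary CoM. Four of one handedness, or any five, give a stabilizable hover for every load position. Six keep the thrust bounded, and seven do so continuously along every quasi-static motion of the load. No number gives a bounded continuous feedforward map.

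The model neglects aerodynamic interference and structural limits, and the stabilization result is local. We have not shown that $\sqrt5$ is the best constant for six propellers. Another open question is how a hexarotor should pass between two branches of trims by a dynamic maneuver, which the quasi-static barrier does not forbid.

## Appendix A. Verification of the Designs (6) and (8)

*Proof of Lemma 4.* Put $x_i=-\tan\beta_i\,b_i$ and $\eta=\kappa_4-\delta>0$. The wrenches are
$$w_i=\cos\beta_i\,(x_i+e_3,\ hx_i+\delta e_3)\quad(i=1,2,3),\qquad w_4=-(e_3,\ \kappa_4e_3). \tag{A.1}$$
The $x_i$ are affinely independent and $\delta\neq\kappa_4$, so $\operatorname{rk}A=4$. For $t=(v,\omega)\in\mathcal C$ define
$$\xi=v_\perp+h\omega_\perp,\qquad y_0=v_3+\delta\omega_3,\qquad y_4=-v_3-\kappa_4\omega_3 .$$
Then $y_4\ge0$ and $y_0+x_i^\top\xi\ge0$ for $i=1,2,3$. For some $i$ we have $x_i^\top\xi\le-\|x_i\|\|\xi\|/2$, and $\|x_i\|^2\ge\eta/h$ for all $i$. Therefore
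$$y_0\ge0,\qquad \frac{\|\xi\|^2}{4h}\le\frac{y_0^2}{\eta}.$$
Since $\omega_3=-(y_0+y_4)/\eta$ and $v_3=(\kappa_4y_0+\delta y_4)/\eta$, we obtain
$$
\begin{aligned}
v^\top\omega&=\frac{\|\xi\|^2}{4h}-h\Big\|\omega_\perp-\frac{\xi}{2h}\Big\|^2-\frac{(y_0+y_4)(\kappa_4y_0+\delta y_4)}{\eta^2}\\
&\le-h\Big\|\omega_\perp-\frac{\xi}{2h}\Big\|^2-\frac{\delta\,(y_0^2+y_4^2)}{\eta^2}.
\end{aligned}
$$
If $v^\top\omega=0$, then $y_0=y_4=0$. This gives $\xi=0$, then $\omega_\perp=0$, and finally $t=0$. So $\mathcal C$ contains neither rotations nor translations, and Lemma 1 applies. For identical propellers take $\delta=\kappa-\ell\tan\beta$ and $h=\kappa+\ell\cot\beta$. ◇

*Proof of Lemma 7.* Take $\ell$ as the unit of length, so that $0\le\kappa\le3\varepsilon$. Write $u=\sqrt{1+\varepsilon^2}\,(\lambda,\mu)$ with $\lambda,\mu\in\mathbb R^3$, and set
$$S_1=\sum_i\lambda_i,\qquad P_1=\sum_i\lambda_ib_i,\qquad S_2=\sum_i\mu_i,\qquad P_2=\sum_i\mu_ib_i .$$
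Then $3\lambda_i=S_1+2b_i^\top P_1$ and $3\mu_i=S_2+2b_i^\top P_2$. Hence $u>0$ whenever $2\|P_k\|<S_k$ for $k=1,2$. The wrench $(f,\tau)=Au$ satisfies
$$
\begin{aligned}
f&=(S_1-\varepsilon S_2)\,e_3+P_2-\varepsilon P_1,\\
\tau-\kappa f&=(S_2-4\varepsilon S_1)\,e_3+\varepsilon P_2-4P_1 .
\end{aligned}
\tag{A.2}
$$
This system is invertible, because $1-4\varepsilon^2$ and $4-\varepsilon^2$ are nonzero.

Let $a$ be a unit vector orthogonal to $e_3$ and let $b=e_3\times a$. Consider the unit force $f=\cos\theta\,e_3+\sin\theta\,b$ applied at $\rho a$, where
$$\theta=0,\ \ 0\le\rho\le2,\qquad\text{or}\qquad\rho=2,\ \ 0\le\theta\le\pi/2. \tag{A.3}$$
These wrenches form a compact set that contains $(e_3,0)$.

Their lines of action cover $\mathbb R^3$. If $\|c_\perp\|\le2$, use $\theta=0$ and $\rho a=c_\perp$. Otherwise choose $a$ so that $c_\perp=2a+\sigma b$, where $\sigma^2=\|c_\perp\|^2-4$ and $\sigma c_3\ge0$. Then $c-2a=\sigma b+c_3e_3$ is parallel to $f$ for some $\theta\in[0,\pi/2]$.

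The moment of such a force is $\tau=\rho(\sin\theta\,e_3-\cos\theta\,b)$, and $\rho\sin\theta=2\sin\theta$ under (A.3). Solving (A.2) gives
$$S_1=\frac{(1-\varepsilon\kappa)\cos\theta+2\varepsilon\sin\theta}{1-4\varepsilon^2},\qquad S_2=\frac{(4\varepsilon-\kappa)\cos\theta+2\sin\theta}{1-4\varepsilon^2},$$
$$P_1=\frac{\rho\cos\theta+(\varepsilon+\kappa)\sin\theta}{4-\varepsilon^2}\,b,\qquad P_2=\frac{\varepsilon\rho\cos\theta+(4+\varepsilon\kappa)\sin\theta}{4-\varepsilon^2}\,b .$$
Using $\rho\le2$ and $0\le\kappa\le3\varepsilon$, we get
$$2\|P_1\|\le\frac{\cos\theta+2\varepsilon\sin\theta}{1-\varepsilon^2/4}<\frac{(1-3\varepsilon^2)\cos\theta+2\varepsilon\sin\theta}{1-4\varepsilon^2}\le S_1,$$
$$2\|P_2\|\le\frac{\varepsilon\cos\theta+2(1+3\varepsilon^2/4)\sin\theta}{1-\varepsilon^2/4}<\frac{\varepsilon\cos\theta+2\sin\theta}{1-4\varepsilon^2}\le S_2 .$$
The strict inequalities hold separately for the coefficients of $\cos\theta$ and $\sin\theta$, because
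$$(1-3\varepsilon^2)(1-\varepsilon^2/4)>1-4\varepsilon^2,\qquad (1+3\varepsilon^2/4)(1-4\varepsilon^2)<1-\varepsilon^2/4 .$$
Thus $u>0$. Finally, by the Cauchy–Schwarz inequality,
$$\|u\|_1=\sqrt{1+\varepsilon^2}\,(S_1+S_2)\le\sqrt{1+\varepsilon^2}\;\frac{(1+4\varepsilon)\cos\theta+2(1+\varepsilon)\sin\theta}{1-4\varepsilon^2}\le\Lambda(\varepsilon).\qquad\diamondsuit$$
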